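\documentclass[10pt,twocolumn]{article}
\usepackage[letterpaper,textwidth=6.75in,textheight=9.25in,columnsep=0.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Pt}{\tilde P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dd}{\mathrm d}

\title{Validity of Weighted Backward Conformal Prediction\\ by Swapping Two Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meghrazi and Li carried backward conformal prediction (BCP) over to covariate shift. Their finite-sample guarantees rest on one theorem: an importance-weighted score ratio has mean at most one. We prove this theorem, with no added assumption, by swapping two variables in an integral. A calibration point multiplied by its weight is a second test point, so the two can trade places, and after the trade the terms of the ratio add up to at most one. The proof does not condition on the unordered sample, average over positions of the test point, or compute the mean of the total weight. The same observation reduces their two consistency theorems to a single estimate at the test point. That estimate is non-asymptotic, and it needs only a second moment of the weights where boundedness was assumed before.
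\end{abstract}

\section{Introduction}\label{sec:intro}

A conformal predictor takes a miscoverage level and returns a set of labels whose size the user does not control \citep{vovk2005}. Backward conformal prediction (BCP) takes the size and returns a level \citep{gauthier2025bcp}. A level chosen in this way is random. It still carries a guarantee because the set is built from an e-value, a nonnegative statistic whose mean does not exceed one.

Under covariate shift the test point is no longer exchangeable with the calibration points. \citet{meghrazi2026} repair BCP by putting the density ratio into its e-value. Their Theorem~1 says that the result is again an e-value, and we take it as their main theorem, since their post-hoc bound and their finite-sample guarantees for score weights are deduced from it. The arguments we know for this theorem first put all the points on an equal footing. One either conditions on the unordered sample, or replaces the test law by the calibration law and averages over the positions of the test point.

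We show that two points at a time are enough. The numerator of the e-value has one term for each point: the weight of that point times the \emph{test} score. The weight gives that point the test distribution, so its \emph{own} score can replace the test score without changing the mean of the term. After this replacement the numerator is the denominator, and the theorem is proved.

The same remark helps more where the existing proofs are longer. A leave-one-out fold, multiplied by its weight, is exactly a test problem with one calibration point fewer. The folds therefore need no analysis of their own. We obtain both consistency theorems of \citet{meghrazi2026} from one estimate, with an explicit constant and a weaker assumption on the weights.

\section{Related Work}\label{sec:related}

\textbf{Backward conformal prediction.}
BCP and its leave-one-out estimate are due to \citet{gauthier2025bcp}, who use the post-hoc guarantee of \citet{gauthier2025evalues} and the soft-rank e-value \citep{wang2022,balinsky2024}. The two-point score and the corrected level come from \citet{liu2026}. The closest work is \citet{meghrazi2026}. Every definition and result below is theirs, except for the finite-sample form of Theorem~\ref{thm:reports}. Our contribution is the proofs of Theorems~\ref{thm:validity} and~\ref{thm:reports}.

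\textbf{Weighted validity.}
\citet{harrison2012} obtains valid importance-sampling p-values by including the weight of the observed point. \citet{tibshirani2019} base conformal prediction under covariate shift on the law of the test point given the unordered sample. Weighted conformal e-values also appear in \citet{lee2024} and \citet{bai2026}.

\textbf{Swaps and self-normalization.}
Exchanging two coordinates is an old device, familiar from exchangeable pairs \citep{stein1986}. \citet{barber2023} swap the test point with a calibration point to bound the loss of coverage under fixed weights. The symmetry we use also underlies the reversibility of iterated sampling importance resampling \citep{andrieu2018,cardoso2022}. We do not claim it as new, although we have not seen it applied term by term to this e-value. Our way of removing a random denominator in Theorem~\ref{thm:reports} is that of \citet{agapiou2017}.

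\textbf{Weights on a representation.}
\citet{stojanov2019} estimate risks with weights computed on a function of the input. \citet{pournaderi2026} studies such weights for conformal prediction at a fixed level. Section~\ref{sec:estimated} concerns the version for BCP.

\section{Weighted Backward Conformal Prediction}\label{sec:setting}

We keep the notation of \citet{meghrazi2026}. The proofs are in Appendix~\ref{app:proofs} and assume no result from the papers above.

\begin{definition}[Setting]\label{def:setting}
The labels are $\Y=\{1,\dots,K\}$, and the size budget is an integer $1\le T<K$. The pairs $Z_j=(X_j,Y_j)\in\X\times\Y$, $j\le n+1$, are independent. The first $n$ have law $P$, and the last has law $\Pt(\dd x,\dd y)=w(x)P(\dd x,\dd y)$, where $w:\X\to(0,\infty)$ is measurable. The score is a fixed measurable map $S:\X\times\Y\to[0,\infty)$. We put $w_j:=w(X_j)$, $S_j:=S(Z_j)$ and $W:=w_1+\dots+w_{n+1}$, and read $0/0$ as $0$ and $1/0$ as $\infty$.
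\end{definition}

The symbols $\E$ and $\Prob$ refer to the joint law of all the pairs, and $\E_P$ and $\E_{\Pt}$ to a single pair $(X,Y)$.

\begin{definition}[E-value, level and set]\label{def:evalue}
The weighted e-value of a label $y$ is
\[
E^{(w)}(y):=\frac{W\,S(X_{n+1},y)}{\sum_{i\le n}w_iS_i+w_{n+1}S(X_{n+1},y)}.
\]
The level $\tilde\alpha$ is the infimum of the $\alpha\in(0,1)$ for which at most $T$ labels satisfy $E^{(w)}(y)<1/\alpha$, and is $1$ if there is no such $\alpha$. The prediction set is $\hat C:=\{y:E^{(w)}(y)<1/\tilde\alpha\}$.
\end{definition}

\begin{theorem}[Validity]\label{thm:validity}
In the setting of Definition~\ref{def:setting}, $\E[E^{(w)}(Y_{n+1})]\le1$.
\end{theorem}

With $\Sigma:=\sum_{k\le n+1}w_kS_k$, the whole argument is
\begin{align*}
\E[E^{(w)}(Y_{n+1})]&=\sum_{j\le n+1}\E\Bigl[w_j\frac{S_{n+1}}{\Sigma}\Bigr]\\
&=\sum_{j\le n+1}\E\Bigl[w_j\frac{S_j}{\Sigma}\Bigr]=\Prob(\Sigma>0).
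\end{align*}
The middle equality swaps $Z_j$ with $Z_{n+1}$. This is allowed because, under the weight $w_j$, both have law $\Pt$.

For comparison, \citet{meghrazi2026} move to $n+1$ draws from $P$, average over the $n+1$ positions of the test point, and cancel the resulting factor $1/(n+1)$ against the mean of $W$. A further calculation on the event $\{\Sigma=0\}$ gives them the exact mean. Here the average, the factor and the mean of $W$ never appear, and the exact mean is the last term of the display. The theorem also follows from the conditional law of the test point given the unordered sample \citep{tibshirani2019}, but that law has to be derived first.

The guarantees for the set follow in the usual way.

\begin{theorem}[Post-hoc guarantees]\label{thm:posthoc}
Every random level $\hat\alpha\in(0,1]$ satisfies
\[
\E\bigl[\Ind\{E^{(w)}(Y_{n+1})\ge1/\hat\alpha\}/\hat\alpha\bigr]\le1 .
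\]
For $I:=\Ind\{Y_{n+1}\notin\hat C\}$ we have $\E[I/\tilde\alpha]\le1$ and $\E[I]\le\E[\tilde\alpha]^{1/2}$. If $\mathrm{Cov}(\tilde\alpha,I/\tilde\alpha)\le0$, then $\E[I]\le\E[\tilde\alpha]$.
\end{theorem}

\section{Miscoverage Reports}\label{sec:reports}

A user of BCP needs a number computed from the calibration data. Two are in use, one for the score $S$ and one for a coarsening of it.

\begin{definition}[Two-point score]\label{def:twopoint}
Let $\tau(x)$ be the $(T+1)$-th smallest entry of $S(x,\cdot)$. The miss indicator is $m(x,y):=\Ind\{S(x,y)\ge\tau(x)\}$, the two-point score is $h(x,y):=\tau(x)m(x,y)$, and $m_j:=m(Z_j)$. Definition~\ref{def:evalue} with $h$ in place of $S$ gives $E^{(w,h)}$, $\tilde\alpha_h$ and $\hat C_h$. The corrected level is $\tilde b:=\tilde\alpha_hE^{(w,h)}(Y_{n+1})$.
\end{definition}

\begin{theorem}[Corrected level]\label{thm:corrected}
The two-point score satisfies $\E[E^{(w,h)}(Y_{n+1})]\le1$ and $\Prob(Y_{n+1}\notin\hat C_h)\le\E[\tilde b]$.
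\end{theorem}

\begin{definition}[Reports]\label{def:reports}
Take $n\ge2$ and weights $\omega_1,\dots,\omega_n>0$. Fold $j\le n$ uses $Z_j$ as the test point, the other $n-1$ calibration points as the calibration sample, and $\omega_i$ in place of $w_i$. Its level and corrected level are $\tilde\alpha_j(\omega)$ and $\tilde b_j(\omega)$. The identity report and the tight report are
\[
\hat\alpha^{\rm id}(\omega):=\frac{\sum_j\omega_j\tilde\alpha_j(\omega)}{\sum_j\omega_j},\quad
\hat b(\omega):=\frac{\sum_j\omega_j\tilde b_j(\omega)}{\sum_j\omega_j}.
\]
\end{definition}

\begin{theorem}[Error of the reports]\label{thm:reports}
Suppose that $n\ge2$, $S\le S_{\max}<\infty$ and $\kappa:=\E_P[w^2]<\infty$. Put $D^\star:=\E_P[wS]$ and $D_h^\star:=\E_P[wh]$. Then
\begin{align*}
\E\bigl|\hat\alpha^{\rm id}(w)-\E[\tilde\alpha]\bigr|&\le\frac{10S_{\max}}{D^\star}\sqrt{\frac{\kappa}{n-1}}\quad\text{if }D^\star>0,\\
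\E\bigl|\hat b(w)-\E[\tilde b]\bigr|&\le\frac{10S_{\max}}{D_h^\star}\sqrt{\frac{\kappa}{n-1}}\quad\text{if }D_h^\star>0.
\end{align*}
\end{theorem}

A bound $w\le w_{\max}$ implies $\kappa\le w_{\max}$. By Markov's inequality, Theorem~\ref{thm:reports} therefore contains the $O_P(n^{-1/2})$ rates of \citet[Theorems~A.3 and~A.4]{meghrazi2026}. Their proofs make four perturbation estimates, one for the folds and one for the target of each report, each on an event where the denominators are bounded below. We make one estimate and need no such event.

\section{Estimated Weights}\label{sec:estimated}

Two further results of \citet{meghrazi2026} concern weights other than $w$. We include them to complete the account. Their proofs follow the original ones in condensed form.

\begin{proposition}[Asymptotic bias]\label{prop:bias}
Let $\hat\omega:\X\to(0,\infty)$ be bounded and measurable, and either fixed or fitted on independent data on which we condition. Put $\omega_j:=\hat\omega(X_j)$ and $\tilde\omega:=\hat\omega/\E_P[\hat\omega]$. Suppose that, with probability tending to one, $\tilde b_j(\omega)=m_j$ for all $j\le n$. For a measurable map $\phi$ on $\X$, put $v_\phi:=\E_P[w\mid\phi(X)]$, $\mu_\phi:=\E_P[m\mid\phi(X)]$ and $\tilde\mu_\phi:=\E_{\Pt}[m\mid\phi(X)]$. Then, in probability as $n\to\infty$,
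\[
\hat b(\omega)-\E_{\Pt}[m]\to\E_P[(\tilde\omega-v_\phi)m]-\E_{\Pt}[\tilde\mu_\phi-\mu_\phi].
\]
\end{proposition}

\begin{definition}[Sorted scores and rank]\label{def:GR}
The vector $G(x)$ lists the entries of $S(x,\cdot)$ in increasing order, with ties ordered by label, and $R(x,y)$ is the position of $y$ in this list. The function $v$ is a version of $g\mapsto\E_P[w\mid G(X)=g]$ with values in $(0,\infty)$.
\end{definition}

\begin{proposition}[Reduction]\label{prop:reduction}
Suppose that measurable functions $q_1,\dots,q_K$ give the conditional probabilities $q_r(G)$ of $R=r$ given $G$ under both $P$ and $\Pt$. Then (i) the law of $(G,R)$ under $\Pt$ has density $v(g)$ with respect to its law under $P$, and (ii) Theorems~\ref{thm:validity}--\ref{thm:corrected} remain true when each $w_j$ is replaced by $v(G(X_j))$.
\end{proposition}

\section{Conclusion \& Discussion}\label{sec:discussion}

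\textbf{Conclusion.}
Weighting a calibration point turns it into a test point. Applied to each term of the e-value, this fact proves validity. Applied to each leave-one-out fold, it reduces the consistency of both reports to one estimate.

\textbf{Limitations.}
The original proof of Theorem~\ref{thm:validity} is already short, so the saving there is a few steps. The saving in Theorem~\ref{thm:reports} is larger. That theorem needs the true weights and a bounded score, and its constant is not optimized.

\textbf{Open questions.}
We do not know the best dependence on $S_{\max}/D^\star$ in Theorem~\ref{thm:reports}. Our estimate also uses a closed form for a constant size budget, and we have not extended it to budgets that depend on the calibration sample.

\clearpage
\onecolumn
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}
\counterwithin{lemma}{section}

\section{Proofs}\label{app:proofs}

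\subsection{Validity with the true weights}

\paragraph{Theorem~\ref{thm:validity} (Validity), restated.}
In the setting of Definition~\ref{def:setting}, $\E[E^{(w)}(Y_{n+1})]\le1$.

\begin{proof}
Put $\Sigma:=\sum_{k\le n+1}w_kS_k$. For $j\le n$, the measure $w(x_j)P(\dd z_j)\Pt(\dd z_{n+1})=\Pt(\dd z_j)\Pt(\dd z_{n+1})$ is symmetric in $z_j$ and $z_{n+1}$, and so is $\Sigma$. Swapping these two variables of integration gives
\[
\E[w_jS_{n+1}/\Sigma]=\E[w_jS_j/\Sigma],
\]
which is trivially true for $j=n+1$ too. Summing over $j\le n+1$ gives $\E[E^{(w)}(Y_{n+1})]=\E[\Sigma/\Sigma]=\Prob(\Sigma>0)\le1$.
\end{proof}

\noindent All integrands are nonnegative, so nothing is needed about integrability. On $\{\Sigma=0\}$ every $S_k$ vanishes, so every fraction is $0/0=0$. The last probability equals $1-P(S=0)^n\Pt(S=0)$, the value found by \citet{meghrazi2026}.

\subsection{Post-hoc guarantees and the corrected level}

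Write $e_{(T+1)}$ for the $(T+1)$-th smallest entry of $E^{(w)}$. At most $T$ entries lie below $1/\alpha$ exactly when $e_{(T+1)}\ge1/\alpha$. Hence
\begin{equation}\label{eq:level}
\tilde\alpha=\min\{1,1/e_{(T+1)}\}\in(0,1],
\end{equation}
and likewise for any other nonnegative score and positive weights. The deductions in this subsection are standard.

\begin{proof}[Proof of Theorems~\ref{thm:posthoc} and~\ref{thm:corrected}]
For numbers $e\ge0$ and $a>0$,
\begin{equation}\label{eq:markov}
\Ind\{e\ge1/a\}\le ae\qquad\text{and}\qquad\Ind\{e\ge1/a\}\le\sqrt{ae}.
\end{equation}
Take $e=E^{(w)}(Y_{n+1})$, which has mean at most one by Theorem~\ref{thm:validity}. The first inequality, divided by $a=\hat\alpha$, gives the first claim of Theorem~\ref{thm:posthoc}, and the case $\hat\alpha=\tilde\alpha$ is $\E[I/\tilde\alpha]\le1$. The second inequality with $a=\tilde\alpha$ and Cauchy--Schwarz give $\E[I]\le\E[\tilde\alpha]^{1/2}$. The last claim follows from $\E[I]=\E[\tilde\alpha]\E[I/\tilde\alpha]+\mathrm{Cov}(\tilde\alpha,I/\tilde\alpha)$.

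For Theorem~\ref{thm:corrected}, apply Theorem~\ref{thm:validity} to the score $h$, and use the first inequality of~\eqref{eq:markov} with $e=E^{(w,h)}(Y_{n+1})$ and $a=\tilde\alpha_h$.
\end{proof}

\subsection{The two reports}

We treat the two reports together. The tuple $(s,D,\xi,\hat\theta)$ stands for $(S,D^\star,\tilde\alpha,\hat\alpha^{\rm id}(w))$ in the first case and for $(h,D_h^\star,\tilde b,\hat b(w))$ in the second. We assume $D>0$ and put $s_i:=s(Z_i)$ and
\[
H:=\frac{\sum_{i\le n}w_is_i+w_{n+1}\tau(X_{n+1})}{W}.
\]
For $z=(x,y)$ with $\tau(x)>0$, we define
\[
f(z):=\min\{1,D/\tau(x)\}\quad\text{in the first case},\qquad f(z):=m(z)\min\{1,\tau(x)/D\}\quad\text{in the second}.
\]
When $\tau(x)=0$, we set $f(z):=1$ in the first case and $f(z):=0$ in the second.

\begin{lemma}[The level depends on one average]\label{lem:average}
In both cases $\xi\in[0,1]$ and $|\xi-f(Z_{n+1})|\le|H-D|/D$.
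\end{lemma}

\begin{proof}
Put $t:=\tau(X_{n+1})$. The e-value of a label is a nondecreasing function of its score, and $t$ is the $(T+1)$-th smallest entry of both $S(X_{n+1},\cdot)$ and $h(X_{n+1},\cdot)$. So the $(T+1)$-th smallest e-value is $t/H$. If $t=0$, then $\tilde\alpha=1$ by~\eqref{eq:level} and $\tilde b=0$, so $\xi=f(Z_{n+1})$.

If $t>0$, then $H>0$, and the level is $\min\{1,H/t\}$ by~\eqref{eq:level}. In the second case $E^{(w,h)}(Y_{n+1})=m_{n+1}t/H$, so $\tilde b=m_{n+1}\min\{1,t/H\}$, the closed form of \citet{liu2026} and \citet{meghrazi2026}. In both cases $\xi$ is thus $f(Z_{n+1})$ with $H$ in place of $D$. For $0<a\le b$ we have $\frac ab\min\{1,b\}\le\min\{1,a\}\le\min\{1,b\}$, so the two minima differ by at most $1-a/b$. For either pair $\{H/t,D/t\}$ or $\{t/H,t/D\}$, this bound equals $|H-D|/\max\{H,D\}\le|H-D|/D$.
\end{proof}

\paragraph{Theorem~\ref{thm:reports} (Error of the reports), restated.}
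Suppose that $n\ge2$, $S\le S_{\max}$ and $\kappa=\E_P[w^2]<\infty$. With $L:=S_{\max}/D$ and $\delta:=\sqrt{\kappa/(n-1)}$, we have $\E|\hat\theta-\E[\xi]|\le10L\delta$.

\begin{proof}
Since $0<D=\E_{\Pt}[s]\le S_{\max}$, we have $L\ge1$. Both $\hat\theta$ and $\E[\xi]$ lie in $[0,1]$, so we may assume $\delta\le1$. We use $\E[w_{n+1}]=\kappa$ and the variance bound
\begin{equation}\label{eq:variance}
\E\Bigl|\frac1k\sum_{i\le k}w_ig(Z_i)-\E_{\Pt}[g]\Bigr|\le\sup|g|\,\sqrt{\kappa/k}\le\delta\sup|g|,\qquad k\in\{n-1,n\}.
\end{equation}

\emph{The test point.} Let $\epsilon_k$ be the value of $\E|\xi-f(Z_{k+1})|$ in the problem with $k\in\{n-1,n\}$ calibration points. In that problem,
\[
H-D=\Bigl(1-\frac Wk\Bigr)(H-D)+\frac1k\sum_{i\le k}w_i(s_i-D)+\frac{w_{k+1}}k\bigl(\tau(X_{k+1})-D\bigr).
\]
The numbers $H$, $D$, $s_i$ and $\tau(X_{k+1})$ lie in $[0,S_{\max}]$, and $\kappa/k\le\delta^2\le\delta$. Apply~\eqref{eq:variance} with $g=1$ and with $g=s-D$, which has mean zero under $\Pt$. The three terms then have mean absolute values at most $2\delta S_{\max}$, $\delta S_{\max}$ and $\delta S_{\max}$. By Lemma~\ref{lem:average}, $\epsilon_k\le4L\delta$.

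\emph{The folds.} Let $\xi_j$ be the value of $\xi$ in fold $j$. Under the weight $w_j$, the point $Z_j$ has law $\Pt$ and the other $n-1$ calibration points remain independent with law $P$. This is the problem with $n-1$ calibration points, so $\E[w_j|\xi_j-f(Z_j)|]=\epsilon_{n-1}$. With $B:=\frac1n\sum_{j\le n}w_j$,
\[
\hat\theta-\E[\xi]=(1-B)\hat\theta+\frac1n\sum_{j\le n}w_j\bigl(\xi_j-f(Z_j)\bigr)
+\Bigl(\frac1n\sum_{j\le n}w_jf(Z_j)-\E_{\Pt}[f]\Bigr)+\E\bigl[f(Z_{n+1})-\xi\bigr].
\]
The first and third terms have mean absolute values at most $\delta$ by~\eqref{eq:variance}, and the other two at most $\epsilon_{n-1}$ and $\epsilon_n$. The total is at most $2\delta+8L\delta\le10L\delta$.
\end{proof}

\subsection{Estimated weights and sorted scores}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
With probability tending to one, $\hat b(\omega)=\sum_j\omega_jm_j/\sum_j\omega_j$. By the law of large numbers this ratio tends to $\E_P[\tilde\omega m]=\E_P[(\tilde\omega-v_\phi)m]+\E_P[v_\phi m]$. Conditioning on $\phi(X)$ gives $\E_P[v_\phi m]=\E_P[v_\phi\mu_\phi]=\E_P[w\mu_\phi]=\E_{\Pt}[\mu_\phi]$. It remains to subtract $\E_{\Pt}[m]=\E_{\Pt}[\tilde\mu_\phi]$.
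\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
(i) By the definition of $v$, we have $\Pt(G\in\dd g)=v(g)P(G\in\dd g)$. Multiplying both sides by $q_r(g)$ gives $\Pt(G\in\dd g,R=r)=v(g)P(G\in\dd g,R=r)$.

(ii) By (i), the pairs $(G(X_j),R(Z_j))$ satisfy Definition~\ref{def:setting} with weight function $v$. Both scores are functions of these pairs, since $S=G_R$ and $h=G_{T+1}\Ind\{G_R\ge G_{T+1}\}$. By Theorem~\ref{thm:validity}, the two e-values of the true label with weights $v(G(X_j))$ have mean at most one. The proof of Theorems~\ref{thm:posthoc} and~\ref{thm:corrected} used only this fact, \eqref{eq:level} and~\eqref{eq:markov}, so it applies unchanged.
\end{proof}

\end{document}
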